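# The Sample Complexity of Testing Separability in Context-Based Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable demand models $f(p)+g(x)$ lower the statistical cost of context-based pricing, provided that demand really is separable. Bu, Simchi-Levi and Wang asked how many samples it takes to check this. We answer the question up to logarithmic factors. A seller observes i.i.d. contexts in $[0,1]^d$, sets prices adaptively, and faces demand of smoothness $k_f$ in the price and $k_g$ in the context. Let $a=1/k_f$ and $b=d/k_g$. Detecting a departure from separability of size $\delta$, in a distance that controls lost revenue, takes
$$\delta^{-2-\operatorname{median}\{a,\;b,\;a+b/2\}}$$
periods. This is never more than is needed to fit the separable model, and it is always polynomially less than is needed with independent uniform prices. We also determine the trade-off between the duration of a test and its number of price experiments, and the cost of tolerating approximate separability. Both exhibit a discontinuous phase transition. As an application, a single pricing policy keeps the separable regret bound of Bu et al. and attains the optimal Lipschitz rate when separability fails.

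*Key words:* separable model, dynamic pricing, hypothesis testing, experimental design, minimax lower bound

## 1. Introduction

A seller who prices with contextual information must decide how price and context interact in her demand model. Bu, Simchi-Levi and Wang (henceforth BSW) propose the separable form $f(p)+g(x)$. They support it with retail data and show that it improves the regret of online learning. Their guarantees take separability as given, and their paper closes by asking for a rigorous test of it and for the number of samples such a test requires.

Two features distinguish this question from classical tests of additivity. First, the seller chooses prices but must wait for contexts. Second, she optimizes over prices. An interaction confined to a narrow price band therefore matters even when its average over prices is tiny, and the band may move with the context.

This suggests that the seller must inspect every price in every market segment, which would cost as much as abandoning separability. We show that far fewer samples suffice for exact separability. For approximate separability with a constant-factor tolerance, the pessimistic guess is correct.

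### 1.1. Model and Research Questions

In period $t$ the seller observes $x_t\in[0,1]^d$, charges $p_t\in[\underline p,\overline p]\subset(0,\infty)$, and observes
$$D_t=\mu(p_t,x_t)+\varepsilon_t .$$
Prices may depend on $x_t$, the history and external randomness. The contexts are i.i.d. copies of $X$, whose unknown density $\nu$ satisfies $1/\kappa\le\nu\le\kappa$. Given the history and $(p_t,x_t)$, the noise is drawn from an unknown mean-zero $\sigma^2$-sub-Gaussian law that may depend on $(p_t,x_t)$.

Let $\mathfrak b(k)$ be the largest integer strictly below $k$. A function is *$k$-smooth* if it is $\mathfrak b(k)$ times differentiable and its derivatives of that order are $(k-\mathfrak b(k))$-Hölder with constant $L$.

**Assumption 1.** The function $\mu$ takes values in $[0,1]$. Each $\mu(\cdot,x)$ is $k_f$-smooth and each $\mu(p,\cdot)$ is $k_g$-smooth, where $k_f,k_g>0$.

We write $a=1/k_f$ and $b=d/k_g$, and measure non-separability by
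$$\rho(\mu)=\inf_{f,g\text{ continuous}}\Big(\mathbb E\sup_p|\mu(p,X)-f(p)-g(X)|^2\Big)^{1/2}.$$
Pricing according to $f+g$ loses at most $2\overline p\sup_p|\mu(p,x)-f(p)-g(x)|$ at context $x$, so $\rho$ controls lost revenue. Section 2.2 shows that this control fails if the supremum is replaced by an average.

For $0\le\delta_0<\delta$ we test
$$H_0:\rho\le\delta_0\qquad\text{against}\qquad H_1:\rho\ge\delta .$$
A test is a pricing policy followed by a decision. It is *valid* if its error probability is at most $1/4$ on every instance of $H_0$ and of $H_1$. Repetition and majority vote reduce the error to $\alpha$ at a factor $O(\log(1/\alpha))$.

We regard $\overline p$ as the list price and call a period with any other price an *experiment*. An *$(n,N)$-test* is a valid test that lasts at most $n$ periods and makes at most $N$ experiments in expectation whenever $\mu$ is separable. Let $n^*(\delta_0,\delta)$ be the shortest duration of a valid test. We ask for $n^*$, for the feasible pairs $(n,N)$, and for the consequences for regret.

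### 1.2. Main Results and Contributions

Table 1 summarizes the answer.

**Table 1. Number of periods $\delta^{-2-\tau}$, up to logarithmic factors**

| Task | Exponent $\tau$ | Source |
|---|---|---|
| Estimate a general $\mu$ | $a+b$ | standard |
| Estimate a separable $\mu$ | $\max\{a,b\}$ | standard |
| Test with $\delta_0=0$ | $\operatorname{median}\{a,b,a+b/2\}$ | Theorems 1, 2 |
| Same, with i.i.d. uniform prices | at least $\min\{a+b,(3a+b)/2\}$ | Theorem 2 |
| Test with $\delta_0=\delta^{1+r}$, $r>a/2$ | $\operatorname{median}\{a,b,a+b/2\}$ | Theorems 1, 2 |
| Test with $\delta_0=\delta^{1+r}$, $0<r<a/2$ | $\max\{a,a+b-2r\}$ | Theorems 2, 3, 4 |

**Exact separability.** We characterize the whole feasible region of $(n,N)$. For Lipschitz demand the optimal duration is $\delta^{-3}$ when $d=1$ and $\delta^{-3-d/2}$ when $d\ge2$. A patient seller needs only $\delta^{-2-a}$ experiments, whatever the dimension.

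**Approximate separability.** Tolerance is free up to order $\delta^{1+a/2}$. When $\delta_0$ is a small constant fraction of $\delta$, testing takes as long as estimating a general demand function.

**Pricing.** When $k_f\ge1$ and $k_g\le d$, the test can run during the selling season without changing the order of the BSW regret bound.

**Highlights of technical contributions.** Our tests assign each market segment its own random price and hold it fixed for a while. They never adapt prices to observed demand, yet the lower bounds cover all adaptive policies. The lower bound for approximate separability requires moment matching under adaptive sampling. For this we bound the rejection probability of any policy at *complex* values of a prior parameter, using an explicit supermartingale (Lemma 4). We have not seen this device elsewhere.

### 1.3. Literature Review

**Dynamic pricing with demand learning.** For non-parametric separable demand, BSW obtain regret $\widetilde O(R_{\rm sep})$, where
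$$R_{\rm sep}=T^{3/4}\vee T^{(d+k_g)/(d+2k_g)}.$$
Without separability, the optimal Lipschitz rate is $T^{(d+2)/(d+3)}$ (Slivkins 2011). Ye and Jiang (2023) and Gong and Zhang (2025) adapt to unknown smoothness, and Gong et al. (2026) obtain minimax rates for a semiparametric model. These papers take the structure of demand as known. Foster et al. (2019) use tests to select among linear bandit models, and Marinov and Zimmert (2021) show that model selection is costly in general. Our randomized price contrasts are a form of the random shocks of Nambiar et al. (2019).

**Non-parametric testing.** The closest work is Abramovich et al. (2009), who test additivity optimally in $L_2$ in the white noise model. Related tests appear in Sperlich et al. (2002), Crump et al. (2008) and Breunig and Chen (2020). There the analyst does not choose the design. Quadratic statistics, thresholding and random-sign priors are classical (Ingster and Suslina 2003). Castro (2014) proves detection lower bounds under adaptive sensing.

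**Property testing.** Counting arrivals and queries separately follows Balcan et al. (2012). Our allocation of effort across signal sizes is Levin's work investment strategy (see Goldreich 2017). Canonne et al. (2022) determine the price of tolerance for discrete distributions. Our use of moment matching follows Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2019), who treat non-adaptive samples.

### 1.4. Structure and Notations

Sections 2 and 3 treat exact and approximate separability. Section 4 treats pricing, and Sections 5 and 6 discuss the results and conclude. All proofs are in the appendices.

Positive constants $c,C$ depend only on $d,k_f,k_g,L,\sigma,\kappa,\underline p,\overline p$, which are known. We assume $\delta\le\bar\delta$ for a small constant $\bar\delta$ and put $\Lambda=\log(1/\delta)$. A tilde hides logarithmic factors, and $\vee$ denotes a maximum.

## 2. Testing Exact Separability

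### 2.1. Algorithm and Sample Upper Bound

**Local polynomial discretization.** Define the interaction
$$h(p,x)=\mu(p,x)-\mu(\overline p,x)-\theta(p),\qquad \theta(p)=\mathbb E[\mu(p,X)-\mu(\overline p,X)].$$
Split the price range into equal segments and place $\mathfrak b(k_f)+1$ equally spaced interior points in each. Call the resulting prices $P_1,\dots,P_K$. Split $[0,1]^d$ into $m=M^d$ equal cubes $\mathbf M_j$, called bins.

Let the vector $\phi_j$ list a basis of the polynomials of degree at most $\mathfrak b(k_g)$ that is orthonormal under the uniform law on $\mathbf M_j$. Set $\phi_j=0$ outside $\mathbf M_j$, and put
$$\beta_{ij}=m\,\mathbb E[\phi_j(X)h(P_i,X)],\qquad \overline V^2=\frac1m\sum_j\max_i\|\beta_{ij}\|^2 .$$

**Lemma 1.** *Let $e(x)=\sup_p|h(p,x)|$. Then $\mathbb Ee(X)^2\le16\rho^2$ and $\|\beta_{ij}\|\le2\kappa$. Moreover, for a constant $C_1\ge1$,*
$$\overline V\le4\sqrt\kappa\,\rho,\qquad \rho\le C_1\big(\overline V+K^{-k_f}+M^{-k_g}\big).$$

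Choose $K\asymp\delta^{-a}$ and $m\asymp\delta^{-b}$ so that $C_1(K^{-k_f}+M^{-k_g})\le\delta/2$. With $\gamma=\delta/(4C_1)$, hypothesis $H_1$ implies $\overline V\ge2\gamma$.

**Segment-level probes.** To *probe* index $i$, toss a fair coin. On heads, charge $P_i$ and record $Z_t=2D_t$. On tails, charge $\overline p$ and record $Z_t=-2D_t$. Then $\mathbb E[Z_t\mid x_t]=\theta(P_i)+h(P_i,x_t)$.

To *center at accuracy $\zeta$*, probe each $i$ for $\lceil C\Lambda/\zeta^2\rceil$ consecutive periods, and let $\hat\theta_i$ be the average record, clipped to $[-1,1]$. With probability at least $0.99$ centering *succeeds*, meaning that $\kappa|\hat\theta_i-\theta(P_i)|\le\zeta$ for all $i$.

In a *window* of $W$ periods, some bins are active and each active bin $j$ has an index $i_j$. Every arrival in that bin probes $i_j$, which yields
$$\hat\beta_j=\frac mW\sum_{t:\,x_t\in\mathbf M_j}\phi_j(x_t)(Z_t-\hat\theta_{i_j}).$$
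Other arrivals are charged $\overline p$. Their demand is not used, so any other price would serve as well.

**Scanning and pooling.** The first routine looks for one large coefficient. The second accumulates many small ones.

> **Algorithm 1: `SCAN`$(G,\Delta_0)$**, for an integer $1\le G\le K$ and $\Delta_0\ge\gamma$.
>
> 1. Split $\{1,\dots,K\}$ into $G$ nonempty groups of size at most $u=\lceil K/G\rceil$.
> 2. For each level $\Delta\in\{\Delta_0,2\Delta_0,4\Delta_0,\dots\}$ with $\Delta\le2\kappa$, set $J_\Delta=16G\Delta^2/\gamma^2$ and $R_\Delta=\lceil J_\Delta/m\rceil$. Repeat steps 3 and 4 a total of $R_\Delta$ times.
> 3. Independently for each bin, activate it with probability $J_\Delta/(mR_\Delta)$ and assign it a uniformly random group.
> 4. Run $u$ windows of length $\lceil Cm\Lambda/\Delta^2\rceil$, in which each active bin goes through the indices of its group. Raise a flag if some $\|\hat\beta_j\|\ge\Delta/2$.

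> **Algorithm 2: `POOL`$(W)$.**
>
> 1. Set $s=W/m$, $J=C_2K^2/(s\gamma^2)^2$ and $H=J\gamma^2/K$, where $C_2$ is a large constant.
> 2. Independently for each bin, activate it with probability $J/m$ and assign it a uniformly random index.
> 3. Run two windows of length $W$ with this assignment.
> 4. Raise a flag if $S=\sum_{j\text{ active}}(\hat\beta_j^{(1)})^\top\hat\beta_j^{(2)}\ge H/5$.

For a bin $j$ and a group $\Gamma$, let $V=\max_{i\in\Gamma}\|\beta_{ij}\|$. Write $\langle\cdot\rangle$ for the uniform average over pairs $(j,\Gamma)$.

**Lemma 2.** *`SCAN` lasts $\widetilde O(um/\Delta_0^2+K/\delta^2)$ periods and makes $\widetilde O(K/\delta^2)$ probes in expectation. Suppose that centering succeeded at accuracy $\gamma/8$ or better. Then the flag probability is at most $0.01+CG\rho^2/\delta^2$. It is at least $0.97$ if*
$$\langle V^2\mathbf 1\{V\ge\Delta_0\}\rangle\ge\gamma^2/G. \tag{1}$$
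*When $\Delta_0=\gamma$, condition (1) holds under $H_1$.*

**Theorem 1.** *Let $\delta_0\le c\,\delta^{1+a/2}$. Each procedure below, rejecting $H_0$ when a flag is raised, is an $(n,N)$-test. The bound $N$ also holds for the expected number of probes, on every instance.*

*(a) Center at accuracy $\gamma/8$ and run `SCAN`$(K,\gamma)$. Then*
$$n=\widetilde O(\delta^{-2-(a\vee b)}),\qquad N=\widetilde O(\delta^{-2-a}).$$

*(b) Let $W$ be an integer with $C\delta^{-2-a-b/2}\le W\le\delta^{-2-b}$. Center at accuracy $\gamma/(100\sqrt K)$, then run `SCAN`$(K,\sqrt{m/W})$ and `POOL`$(W)$. Then*
$$n=\widetilde O(W),\qquad N=\widetilde O(\delta^{-4-2a-b}/W).$$

### 2.2. Sample Lower Bound

**Theorem 2.** *For every $\delta_0\ge0$, every $(n,N)$-test satisfies the following.*

*(a) $N\ge c\,\delta^{-2-a}$.*

*(b) If $n\le c\,\delta^{-2-b}/\Lambda$, then $nN\ge c\,\delta^{-4-2a-b}/\Lambda$.*

*(c) If its prices are i.i.d. uniform and independent of the contexts and history, then $n\ge c\,\delta^{-2-\min\{a+b,(3a+b)/2\}}/\Lambda$.*

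Parts (a) and (b) match Theorem 1. Since a valid test of duration $n$ is an $(n,n)$-test, we obtain the answer to the question of BSW.

**Corollary 1.** *For $0\le\delta_0\le c\,\delta^{1+a/2}$,*
$$n^*(\delta_0,\delta)=\begin{cases}\widetilde\Theta(\delta^{-2-a}),& b\le a,\\ \widetilde\Theta(\delta^{-2-b}),& a\le b\le2a,\\ \widetilde\Theta(\delta^{-2-a-b/2}),& b\ge2a.\end{cases}$$

We now describe the hard instances. Contexts are uniform. We take $\sigma^2=2$, since other values change only constants. Fix any separable $\mu_0$ with values in $(0,1)$ that satisfies Assumption 1 with constant $L/2$.

Let $\eta=2^{3+d/2}\delta$. For the lower bounds, redefine $K=\lfloor c\eta^{-a}\rfloor$, $M=2\lfloor c\eta^{-1/k_g}\rfloor$ and $m=M^d$. Split the *lower half* of the price range into $K$ equal segments. A *box* is the product of a segment $i$ and a bin $j$.

Let $\psi_{ij}$ be rescaled copies of one smooth bump with values in $[0,1]$. Each is supported in the interior of its box and equals one on the concentric box with half the side lengths. For $\omega\in\{0,\pm1\}^{K\times m}$ put
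$$\mu_\omega=\mu_0+\eta\sum_{i,j}\omega_{ij}\psi_{ij}.$$
We call $(\omega_{ij})_{i\le K}$ the *pattern* of bin $j$.

**Lemma 3.** *(i) Every $\mu_\omega$ satisfies Assumption 1.*

*(ii) $\rho(\mu_\omega)^2$ is at most $\eta^2$ times the fraction of bins with a nonzero pattern.*

*(iii) Suppose that each bin independently draws a number $w\in[1/K,1/4]$ and then makes each of its entries nonzero independently with probability $w$. Then $\rho(\mu_\omega)\ge\delta$ with probability at least $0.99$.*

Theorem 2 uses $w=1/K$ and independent fair signs. Since $\mu_0$ may be linear, Corollary 1 with $\delta_0=0$ is unchanged if the null is restricted to either semi-parametric model of BSW.

These alternatives matter for revenue. Take $\mu_0=c/p$, under which all prices are optimal. A pricing rule that ignores $\omega$ still earns $c$ on average. The optimal rule earns $c+\Omega(\delta)$, because a constant fraction of the bins contain a positive bump. Yet the ordinary $L_2$ distance from $\mu_\omega$ to $\mu_0$ is only of order $\delta^{1+a/2}$.

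## 3. Testing Approximate Separability

Real demand is unlikely to be exactly separable, so we now allow a larger tolerance $\delta_0$.

### 3.1. Algorithm and Sample Upper Bound

The seller must now distinguish one interacting price in every bin from many interacting prices in a few bins. She does so by trying several prices in each active bin.

**Theorem 3.** *There is a constant $c_0>0$ such that the following holds for $0<\delta_0\le c_0\delta$. Center at accuracy $\gamma/8$ and run `SCAN`$(G,\gamma)$ with $G=\min\{K,\lfloor c_0^2\delta^2/\delta_0^2\rfloor\}$. This is an $(n,N)$-test with*
$$n=\widetilde O\big(\delta^{-2-(a\vee b)}+\delta_0^2\,\delta^{-4-a-b}\big),\qquad N=\widetilde O(\delta^{-2-a}).$$

### 3.2. Sample Lower Bound

**Theorem 4.** *If $C\Lambda\delta^{1+a/2}\le\delta_0<\delta$, every valid test has duration*
$$n\ge c\,\delta_0^2\,\delta^{-4-a-b}/\Lambda .$$
*Hence, for $C\Lambda\delta^{1+a/2}\le\delta_0\le c_0\delta$,*
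$$n^*(\delta_0,\delta)=\widetilde\Theta\big(\delta^{-2-a}+\delta_0^2\,\delta^{-4-a-b}\big).$$

In the proof, each bin draws its density of bumps from one of two laws that share about $\log m$ moments. The next lemma shows that even an adaptive seller is sensitive only to low moments.

**Lemma 4.** *In the construction of Section 2.2, let the noise be standard normal. Fix a test of duration $n$, a bin $j$, and the patterns of all other bins. Let $F(w)$ be the rejection probability when the entries of bin $j$ are i.i.d. Bernoulli$(w)$. Then $F$ is a polynomial, and for every complex $w$ with $|w|\le1/4$,*
$$|F(w)|\le\exp\big(8|w|\eta^2n/m\big).$$

## 4. Pricing with Unknown Separability

The regret of a policy $\pi$ is
$$R^\pi(T)=\sum_{t\le T}\mathbb E\Big[\max_pp\,\mu(p,x_t)-p_t\,\mu(p_t,x_t)\Big].$$

### 4.1. Algorithm and Regret Upper Bound

Our tests leave most periods free for earning revenue. We fill those periods with the explore-then-exploit rule of BSW. To make that rule robust to non-separability, we use the Vovk–Azoury–Warmuth (VAW) forecaster for its regression step.

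> **Algorithm 3: pricing with a fallback policy $\pi'$.**
>
> 1. Charge each price of a uniform grid of size $\lceil T^{1/4}\rceil$ for $\lceil T^{1/2}\rceil$ periods. Let $\hat f(p)$ be the average demand at $p$.
> 2. Run the test of Theorem 1(a) with $\delta_0=0$ at separations $\bar\delta,\bar\delta/2,\dots$, ending with the first that is at most $\delta_T=T^{-1/(2+a+b)}$. Repeat each test to reduce its error to $T^{-2}$.
> 3. At the first rejection, start $\pi'$ and follow it to the end.
> 4. Until then, use the *separable rule* in every period after step 1 that is not a probe. This rule splits the context space into $\lceil T^{1/(d+2k_g)}\rceil^d$ bins and runs VAW in each, with that bin's orthonormal polynomial features. Given the forecast $\hat g_t$, it charges the grid price maximizing $p(\hat f(p)+\hat g_t)$ and feeds VAW the response $D_t-\hat f(p_t)$.

**Lemma 5.** *Let $k_f\ge1$. Suppose that the decision to use the separable rule in a period is made before that period's demand is seen. Then, for every $t\le T$, step 1 and the separable rule incur expected regret $\widetilde O(R_{\rm sep}+t\rho)$ during the first $t$ periods.*

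**Theorem 5.** *Let $k_f\ge1$ and $k_g\le d$. The regret of Algorithm 3 is $\widetilde O(R_{\rm sep})$ if $\mu$ is separable. For every $\mu$ satisfying Assumption 1, it is at most*
$$R^{\pi'}(T)+\widetilde O\big(R_{\rm sep}+T^{1-1/(2+a+b)}\big).$$

For $k_f=k_g=1$, let $\pi'$ be any policy with the optimal Lipschitz regret, such as UCB on a uniform grid of contexts and prices. Algorithm 3 then has regret $\widetilde O(T^{3/4}\vee T^{(d+1)/(d+2)})$ under separability and $\widetilde O(T^{(d+2)/(d+3)})$ without it.

### 4.2. Regret Lower Bound

The cost in experiments is a cost in revenue, and no choice of pricing policy avoids it.

**Theorem 6.** *Suppose that a policy has regret at most $B$ over $T$ periods on every separable instance, and that its data support a valid test of $\rho=0$ against $\rho\ge\delta$. Then $B\ge c\,\delta^{-2-a}$. If $T\le c\,\delta^{-2-b}/\Lambda$, then also $B\ge c\,\delta^{-4-2a-b}/(T\Lambda)$.*

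For $k_f\ge1$, Lemma 5 lets either test of Theorem 1 run with regret $\widetilde O(R_{\rm sep}+N)$ on separable instances. Theorem 6 is therefore tight, up to logarithms, whenever testing within the horizon is feasible and the bound exceeds $R_{\rm sep}$.

## 5. Discussions

**The three regimes.** A bin receives about $n/m$ arrivals. If $n/m$ exceeds $\delta^{-2}$, one price can be checked reliably in that bin. About $K$ such checks then find an interaction, so the duration is $(K+m)/\delta^2$. With fewer arrivals, no single check is conclusive and evidence must be pooled, which takes $K\sqrt m/\delta^2$ periods. Corollary 1 says that nothing beats the better of these two methods.

**A transition in duration.** Suppose $b>2a$. As $n$ passes $\delta^{-2-b}$, within a logarithmic window, the required number of experiments falls from $\delta^{-2-2a}$ to $\delta^{-2-a}$.

**A transition in tolerance.** Again suppose $b>2a$. As $\delta_0$ passes $\delta^{1+a/2}$, within a logarithmic window, the optimal duration jumps from $\delta^{-2-a-b/2}$ to $\delta^{-2-b}$.

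**Experimental design.** The exponent in Theorem 2(c) always exceeds that in Corollary 1. Weak evidence about an interaction comes from repeated observations at similar prices in similar contexts, and independent randomization makes such repeats rare.

## 6. Concluding Remarks

We have determined, up to logarithmic factors, the duration and the number of price experiments needed to test separability, for all smoothness levels.

Some questions remain. We assume a context density bounded above and below, which BSW do not need for their regret bounds. When $b>2a$, we have not resolved the logarithmic windows in which the two transitions occur. Our constants are not optimized, and we report no numerical study.

## References

Abramovich F, De Feis I, Sapatinas T (2009) Optimal testing for additivity in multiple nonparametric regression. *Ann. Inst. Statist. Math.* 61.

Balcan MF, Blais E, Blum A, Yang L (2012) Active property testing. *FOCS*.

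Breunig C, Chen X (2020) Adaptive, rate-optimal hypothesis testing in nonparametric IV models. arXiv:2006.09587.

Bu J, Simchi-Levi D, Wang C. Context-based dynamic pricing with separable demand models. Manuscript submitted to *Management Science*.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Canonne CL, Jain A, Kamath G, Li J (2022) The price of tolerance in distribution testing. *COLT*.

Castro RM (2014) Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20.

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games*. Cambridge University Press.

Crump RK, Hotz VJ, Imbens GW, Mitnik OA (2008) Nonparametric tests for treatment effect heterogeneity. *Rev. Econom. Statist.* 90.

Foster DJ, Krishnamurthy A, Luo H (2019) Model selection for contextual bandits. arXiv:1906.00531.

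Goldreich O (2017) *Introduction to Property Testing*. Cambridge University Press.

Gong X, Zhang J (2025) Parameter-adaptive dynamic pricing. arXiv:2503.00929.

Gong X, Zhang Z, Miao Z, Zhang J (2026) Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.

Ingster YI, Suslina IA (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Marinov T, Zimmert J (2021) The Pareto frontier of model selection for general contextual bandits. arXiv:2110.13282.

Nambiar M, Simchi-Levi D, Wang H (2019) Dynamic learning and pricing with model misspecification. *Management Science* 65.

Slivkins A (2011) Contextual bandits with similarity information. *COLT*.

Sperlich S, Tjøstheim D, Yang L (2002) Nonparametric estimation and testing of interaction in additive models. *Econometric Theory* 18.

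Wu Y, Yang P (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Ye Z, Jiang H (2023) Smoothness-adaptive dynamic pricing with nonparametric demand learning. arXiv:2310.07558.

## Appendix A. Proofs for Statements in Section 2

### A.1. Proof for Lemma 1

Fix continuous $f,g$ and let $e'(x)=\sup_p|\mu(p,x)-f(p)-g(x)|$. The contrast $\mu(p,x)-\mu(\overline p,x)$ lies within $2e'(x)$ of $f(p)-f(\overline p)$. Hence $e(x)\le2e'(x)+2\mathbb Ee'(X)$, which gives $\mathbb Ee^2\le16\rho^2$.

Let $\|\cdot\|_j$ be the $L_2$ norm under the uniform law on $\mathbf M_j$. Let $\Pi_j$ be the orthogonal projection onto the span of $\phi_j$, and write $h_i=h(P_i,\cdot)$. Then
$$\|\beta_{ij}\|=\|\Pi_j(\nu h_i)\|_j\le\|\nu e\|_j .$$
As $e\le2$, this is at most $2\kappa$. Also $\|\nu e\|_j^2\le\kappa m\,\mathbb E[e^2\mathbf 1_{\mathbf M_j}]$, so $\overline V^2\le16\kappa\rho^2$.

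For the last inequality, let $\mathcal I$ denote piecewise polynomial interpolation at the $P_i$. This operator is linear, has bounded sup-norm, and reproduces polynomials of degree $\mathfrak b(k_f)$ on each segment. Taylor's theorem gives $|\mu(\cdot,x)-\mathcal I\mu(\cdot,x)|\le CK^{-k_f}$, and by linearity the same bound holds for $h$. Thus
$$e(x)\le C\max_i|h_i(x)|+CK^{-k_f}.$$

On $\mathbf M_j$, the function $h_i$ is within $CM^{-k_g}$ of its Taylor polynomial $Q$. Since $\nu\ge1/\kappa$, the inner product of $\Pi_j(\nu Q)$ with $Q$ is at least $\|Q\|_j^2/\kappa$. Therefore
$$\|Q\|_j\le\kappa\|\Pi_j(\nu Q)\|_j\le\kappa\|\beta_{ij}\|+CM^{-k_g}.$$
Equivalence of norms for polynomials of fixed degree gives $\sup_{\mathbf M_j}|h_i|\le C(\|\beta_{ij}\|+M^{-k_g})$. Finally, $\mu-h$ is separable and continuous, so $\rho^2\le\mathbb Ee^2\le(\kappa/m)\sum_j\sup_{\mathbf M_j}e^2$. Q.E.D.

### A.2. Proof for Lemma 2

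Level $\Delta$ lasts at most $C(1+J_\Delta/m)\,um\Lambda/\Delta^2$ periods and makes at most $CJ_\Delta u\Lambda/\Delta^2$ probes in expectation. There are $O(\Lambda)$ levels and $uG\le2K$. Summing gives both cost bounds.

Condition on the centering and on all assignments. Because $\|m\mathbb E\phi_j(X)\|\le\kappa$, the mean $\tilde\beta_j$ of $\hat\beta_j$ satisfies
$$\|\tilde\beta_j-\beta_{i_jj}\|\le\kappa|\hat\theta_{i_j}-\theta(P_{i_j})| . \tag{2}$$
Each coordinate of $\hat\beta_j$ is an average of $W$ i.i.d. variables whose $r$th absolute moments are at most $r!\,C^rm^{r-1}$. By Bernstein's inequality, for $\Delta\le2\kappa$,
$$\mathbb P(\|\hat\beta_j-\tilde\beta_j\|>\Delta/8)\le C\exp(-cW\Delta^2/m).$$
The number of estimates is polynomial in $1/\delta$. So with probability at least $0.99$, every estimate is within $\Delta/4$ of its $\beta_{i_jj}$. On this event, an activation with $V\ge\Delta$ raises a flag and one with $V<\Delta/4$ does not.

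The expected number of activations with $V\ge\Delta/4$ is
$$\frac{16G}{\gamma^2}\Big\langle\sum_{\Delta\le4V}\Delta^2\Big\rangle\le\frac{CG\,\overline V^2}{\gamma^2}\le\frac{CG\rho^2}{\delta^2}.$$
This proves the upper bound on the flag probability.

If $V\ge\Delta_0$, the largest level not exceeding $V$ is at least $V/2$. So under (1), the expected number of activations with $V\ge\Delta$ is at least
$$\frac{4G}{\gamma^2}\langle V^2\mathbf 1\{V\ge\Delta_0\}\rangle\ge4 .$$
Activations are independent, so none of this kind occurs with probability at most $e^{-4}<0.02$.

Finally, let $\Delta_0=\gamma$ and $\overline V\ge2\gamma$. Keeping only the best group of each bin shows that the left side of (1) is at least $(\overline V^2-\gamma^2)/G\ge\gamma^2/G$. Q.E.D.

### A.3. Proof for Theorem 1

Under $H_0$, the quantity $K\rho^2/\delta^2$ is as small as we wish, by the choice of $c$. Part (a) therefore follows from Lemma 2, since centering costs $\widetilde O(K/\delta^2)$ probes. We turn to (b).

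**Costs.** The range of $W$ gives $s\gamma^2\le1$ and $C_2\le J\le m$, so both routines are well defined. Also $K^2/\gamma^2\le Js\le W$. Centering, `SCAN` and `POOL` thus last $\widetilde O(W)$ periods in total. Their expected number of probes is $\widetilde O(Js)=\widetilde O(\delta^{-4-2a-b}/W)$. We will use
$$H=\sqrt{C_2J}/s\ge C_2/s . \tag{3}$$

**Fluctuation of $S$.** With probability at least $0.98$, centering succeeds and `POOL` activates at most $100J$ bins. Let $A$ and $\tilde A$ be the sums of $\|\beta_{i_jj}\|^2$ and $\|\tilde\beta_j\|^2$ over the active bins. On that event, (2) gives
$$\big|\tilde A^{1/2}-A^{1/2}\big|\le\sqrt H/10 .$$

Condition on the centering and the assignment, and stack the estimates of one window into a single vector. This vector is an average of $W$ i.i.d. vectors, each supported on one block. Their second-moment matrix is block diagonal with norm at most $Cm$. So the covariance $\Sigma$ of the average has norm at most $C/s$ and rank at most $CJ$.

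The two windows are independent. Hence $\mathbb ES=\tilde A$, and by (3),
$$\operatorname{Var}S=2\tilde\beta^\top\Sigma\tilde\beta+\operatorname{tr}\Sigma^2\le C\Big(\frac{\tilde A}s+\frac J{s^2}\Big)\le\frac C{C_2}(\tilde A+H)^2 .$$
For large $C_2$, Chebyshev's inequality gives $|S-\tilde A|\le(\tilde A+H)/20$ with probability at least $0.99$.

**Under $H_0$.** We have $\mathbb EA\le16\kappa J\delta_0^2\le10^{-4}H$ for small $c$. So $A\le H/100$ with probability at least $0.99$. Then $\tilde A\le H/25$ and $S<H/5$. By Lemma 2, `SCAN` raises a flag with probability at most $0.05$.

**Under $H_1$.** Here $\langle V^2\rangle\ge\overline V^2/K\ge4\gamma^2/K$. If (1) holds, `SCAN` raises a flag with probability at least $0.97$. Otherwise
$$\langle V^2\mathbf 1\{V^2<1/s\}\rangle\ge\gamma^2/K .$$
In that case $A$ dominates a sum of independent variables in $[0,1/s]$ whose mean is at least $H\ge C_2/s$. Chebyshev's inequality gives $A\ge H/2$ with probability at least $1-4/C_2\ge0.99$. Then $\tilde A\ge0.36H$ and $S>H/5$.

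In every case the total error probability is below $1/4$. Q.E.D.

### A.4. Proof for Lemma 3

The bumps have disjoint supports, so the $r$th price derivative of $\mu_\omega-\mu_0$ is at most $C\eta K^r$. With $r=\mathfrak b(k_f)$, the increments of that derivative are at most
$$C\eta K^r\min\{1,K|p-p'|\}\le C\eta K^{k_f}|p-p'|^{k_f-r}.$$
The coefficient is at most $L/2$ for small $c$. The same argument applies in $x$, and the values stay in $[0,1]$ for small $\delta$. This proves (i). Taking $f+g=\mu_0$ proves (ii).

For (iii), group the bins into $m/2$ pairs. At each index, exactly one entry of a pair is nonzero with probability at least $3/(2K)$. So the two patterns differ with probability at least $1-e^{-3/2}>1/2$. By Hoeffding's inequality, at least $m/8$ pairs differ with probability at least $0.99$.

Consider a pair that differs at index $i$. Let $p$ be the center of segment $i$, and let $x,x'$ lie in the central half-cubes of the two bins. Then
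$$|\mu_\omega(p,x)-\mu_\omega(\overline p,x)-\mu_\omega(p,x')+\mu_\omega(\overline p,x')|\ge\eta .$$
This double difference vanishes for $f+g$. With $e'$ as in Appendix A.1, we get $e'(x)+e'(x')\ge\eta/2$, and so $e'(x)^2+e'(x')^2\ge\eta^2/8$. Each half-cube has volume $2^{-d}/m$. Integrating over the differing pairs gives $\rho^2\ge2^{-d-6}\eta^2=\delta^2$. Q.E.D.

### A.5. Proof for Theorem 2

Let $w=1/K$. Let the $\omega_{ij}$ be independent, equal to $\pm1$ with probability $w/2$ each and to zero otherwise. Let $\overline{\mathbb P}$ be the law of the data under this prior with standard normal noise. By Lemma 3, a valid test rejects under $\overline{\mathbb P}$ with probability at least $0.74$.

Call a period a *visit* if its price lies in the lower half of the range. We use $N$ only as a bound on the expected number of visits when the mean demand is $\mu_0$.

**Part (a).** Let $\mathbb P_0$ be the law under $\mu_0$ with standard normal noise. Convexity and the chain rule give
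$$\mathrm{KL}(\mathbb P_0\|\overline{\mathbb P})\le\mathbb E_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le wN\eta^2/2 .$$
Pinsker's inequality then forces $N\ge cK/\eta^2$.

**Parts (b) and (c).** We show that information comes only from repeated visits to a box.

*The null instance.* Write $v=\eta\sum_{i,j}\psi_{ij}(p,x)\in[0,\eta]$. Let $\mathbb Q$ be the law of the data under $\mu_0$ with noise law
$$Q_v=(1-w)\mathcal N(0,1)+\tfrac w2\mathcal N(v,1)+\tfrac w2\mathcal N(-v,1).$$
This law has mean zero and variance proxy at most $1+\eta^2\le2$, so it defines an instance of $H_0$.

For (b), modify the test to stop and reject just before it would exceed $100N$ visits. This does not lower its power, and its rejection probability under $\mathbb Q$ is at most $0.26$. For (c), assume $n\le c\,\delta^{-2-a-b}/\Lambda$, as otherwise there is nothing to prove.

*A stopping rule.* For a box, let $\ell$ be its number of visits so far. Let $Y=\sum v_t(D_t-\mu_0(p_t,x_t))$ and $I=\sum v_t^2$, with both sums over those visits. Stop the data at the first time some box violates
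$$Y^2\le C_3\Lambda\eta^2\ell\le1 . \tag{4}$$

We claim that stopping has $\overline{\mathbb P}$-probability at most $0.02$ for a suitable $C_3$. The number of visits to a box is dominated by a binomial variable. Its mean is $n/m$ in (b) and $n/(2mK)$ in (c). For small $c$, this mean is at most one sixth of $\ell^*=1/(C_3\Lambda\eta^2)$. A Chernoff bound shows that some box has more than $\ell^*$ visits with probability at most $mK2^{-\ell^*}\le0.01$.

Next, $|Y|\le\ell\eta^2+|\sum v_t\varepsilon_t|$, and the sum over the first $\ell$ visits is $\ell\eta^2$-sub-Gaussian. A union bound over the polynomially many boxes and values of $\ell$ gives $|Y|\le\ell\eta^2+\eta\sqrt{C\Lambda\ell}$ throughout, with probability at least $0.99$. This proves the claim.

*Information in one visit.* The posterior under $\overline{\mathbb P}$ factorizes over boxes, because the policy's contribution to the likelihood does not involve $\omega$. For a given box, the posterior probabilities of $\pm1$ are
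$$\pi_\pm=\frac{(w/2)\,e^{\pm Y-I/2}}{1-w+w\,e^{-I/2}\cosh Y}.$$
The next residual from that box has the law obtained from $Q_v$ by replacing its weights with $1-\pi_+-\pi_-$, $\pi_+$ and $\pi_-$. The density of $Q_v$ is at least half the standard normal density. A Gaussian integral therefore bounds the $\chi^2$-divergence of this law from $Q_v$ by
$$2(\pi_+-\pi_-)^2\sinh v^2+2(\pi_++\pi_--w)^2(\cosh v^2-1).$$
This is zero when $\ell=0$. Under (4), $|\pi_+-\pi_-|\le Cw|Y|$ and $\pi_++\pi_-\le Cw$. So the divergence is at most $Cw^2\eta^4\Lambda\ell$ for every $\ell\ge0$. Periods that are not visits contribute nothing.

*Counting repeats.* Let $\Xi$ be the number of pairs of visits to a common box. By the chain rule, the KL divergence of the stopped $\overline{\mathbb P}$ from the stopped $\mathbb Q$ is at most $Cw^2\eta^4\Lambda\,\overline{\mathbb E}\,\Xi$.

The event "reject, with no violation of (4)" has probability at least $0.72$ under $\overline{\mathbb P}$ and at most $0.26$ under $\mathbb Q$. Pinsker's inequality gives
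$$\overline{\mathbb E}\,\Xi\ge cK^2/(\eta^4\Lambda).$$
In (b), each visit is followed in expectation by at most $n/m$ arrivals in its bin, so $\overline{\mathbb E}\,\Xi\le100Nn/m$. In (c), $\overline{\mathbb E}\,\Xi\le n^2/(mK)$. Substituting $K\asymp\delta^{-a}$, $m\asymp\delta^{-b}$ and $\eta\asymp\delta$ proves both parts. Q.E.D.

## Appendix B. Proofs for Statements in Section 3

### B.1. Proof for Theorem 3

We have $1\le G\le K$ and $u\le C(1+K\delta_0^2/\delta^2)$. Lemma 2 gives the stated costs and the power under $H_1$. Under $H_0$ we have $G\rho^2/\delta^2\le c_0^2$, so the rejection probability is at most $0.02+Cc_0^2\le1/4$. Q.E.D.

### B.2. Proof for Lemma 4

Let $\mathbb E_0$ denote expectation when bin $j$ has the zero pattern. Let $U_i$ be the likelihood ratio of $\omega_{ij}=1$ against $\omega_{ij}=0$. It starts at one, and each visit to box $(i,j)$ multiplies it by $\xi=\exp(v\varepsilon-v^2/2)$ with $|v|\le\eta$. Averaging the likelihood ratio over the pattern gives
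$$F(w)=\mathbb E_0\Big[\mathbf 1\{\text{reject}\}\prod_{i=1}^K\big(1+w(U_i-1)\big)\Big],$$
which is a polynomial.

Fix a complex $w$ with $|w|\le1/4$. For $U>0$ define
$$\Psi(U)=1+(\operatorname{Re}w)(U-1)+8|w|\,(U-1-\log U).$$
Put $y=U-1$. We use two elementary inequalities, the second for complex $z$:
$$y-\log(1+y)\ge\frac{y^2}{2(1+|y|)}\ge\frac14\min\{y^2,|y|\},$$
$$|1+z|\le1+\operatorname{Re}z+\min\{|z|^2/2,\ 2|z|\}.$$
With $z=wy$ they give $|1+w(U-1)|\le\Psi(U)$. The first also gives
$$\Psi(U)\ge1-|w||y|+2|w|\min\{y^2,|y|\}\ge3/4 .$$

Given the past and the current context and price, $\mathbb E_0\xi=1$ and $\mathbb E_0\log\xi=-v^2/2$. Hence
$$\mathbb E_0\Psi(U\xi)=\Psi(U)+4|w|v^2\le\Psi(U)\,(1+8|w|\eta^2).$$
At most one $U_i$ changes in a period, and only if the context falls in bin $j$. That event has conditional probability $1/m$. So
$$(1+8|w|\eta^2/m)^{-t}\prod_i\Psi(U_i)$$
is a supermartingale in $t$ that starts at one. Therefore $|F(w)|\le\mathbb E_0\prod_i\Psi(U_i)\le\exp(8|w|\eta^2n/m)$. Q.E.D.

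### B.3. Proof for Theorem 4

Set
$$\lambda=400\eta^2/\delta_0^2>1,\qquad k=\lceil3\log(200m)\rceil,\qquad \bar w=\lambda k^2/K .$$
The assumption on $\delta_0$ gives $\bar w\le1/8$.

**Two laws with equal moments.** Let $y_l=\lambda l^2$ for $l=0,\dots,k$. Lagrange interpolation gives weights $z_l$ such that $Q(1)=\sum_lz_lQ(y_l)$ for every polynomial $Q$ of degree at most $k$. Here $z_0=\prod_{l\ge1}(1-1/y_l)>0$. For $l\ge1$,
$$|z_l|\le\frac1{\lambda l^2}\prod_{1\le r\le k,\ r\ne l}\frac{r^2}{|r^2-l^2|}=\frac1{\lambda l^2}\cdot\frac{2(k!)^2}{(k-l)!\,(k+l)!}\le\frac2{\lambda l^2}.$$

Let $\chi_0$ put mass $\max\{z_l,0\}$ at each $y_l/K$. Let $\chi_1$ put mass one at $1/K$ and mass $\max\{-z_l,0\}$ at each $y_l/K$. These measures have the same moments of orders $0,\dots,k$, and their common total mass is at least one. Normalize them to probability laws. Then $\chi_1$ is supported on $[1/K,\bar w]$. The law $\chi_0$ is supported on $[0,\bar w]$ and gives mass at most $4/\lambda$ to positive values.

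**The priors.** Under prior $q\in\{0,1\}$, each bin independently draws $w\sim\chi_q$ and then i.i.d. Bernoulli$(w)$ entries. The noise is standard normal.

Under prior 1, $H_1$ holds with probability at least $0.99$ by Lemma 3(iii). Under prior 0, Lemma 3(ii) gives $\mathbb E\rho^2\le4\eta^2/\lambda=\delta_0^2/100$, so $H_0$ holds with probability at least $0.99$. The rejection probabilities of a valid test under the two priors therefore differ by at least $0.48$.

**Indistinguishability.** Suppose that $16\bar w\eta^2n/m\le k/4$. Pass from one prior to the other one bin at a time, conditioning at each step on the patterns of the other bins.

By Lemma 4, $|F|\le e^{k/4}$ on the disc of radius $2\bar w$. By Cauchy's estimates, $F$ is within $2^{-k}e^{k/4}$ of its degree-$k$ Taylor polynomial on $[0,\bar w]$. That polynomial has the same mean under $\chi_0$ and $\chi_1$. So each step changes the rejection probability by at most $2\cdot2^{-k}e^{k/4}\le2e^{-k/3}$. The total change is at most $2me^{-k/3}\le0.01$, a contradiction.

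Hence $n>mK/(64\lambda k\eta^2)$, which is the stated bound. Combining it with Theorems 2(a) and 3 gives the formula for $n^*$. Q.E.D.

## Appendix C. Proofs for Statements in Section 4

### C.1. Proof for Lemma 5

We use the following guarantee for VAW (Cesa-Bianchi and Lugosi 2006, Section 11.8). For any sequence of at most $T$ pairs $(z_s,y_s)\in\mathbb R^q\times\mathbb R$ and any $\vartheta\in\mathbb R^q$, its forecasts $\hat y_s$ satisfy
$$\sum_s(\hat y_s-y_s)^2\le\sum_s(\vartheta^\top z_s-y_s)^2+\|\vartheta\|^2+q\max_sy_s^2\,\log\Big(1+T\max_s\|z_s\|^2\Big).$$

Put $f(p)=\mathbb E\mu(p,X)$ and $g(x)=\mu(\overline p,x)-f(\overline p)$, so that $\mu=f+g+h$. Step 1 costs $O(T^{3/4})$. Its largest error over the grid, $E=\max|\hat f-f|$, satisfies $\mathbb EE^2=\widetilde O(T^{-1/2})$.

Let $\mathcal U$ be the set of periods up to $t$ that use the separable rule. For $s\in\mathcal U$, the response is
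$$y_s=g(x_s)+\zeta_s+\varepsilon_s,\qquad |\zeta_s|\le e(x_s)+E .$$
Apply the VAW guarantee in each bin, comparing with the Taylor polynomial of $g$. This polynomial has bounded coefficients and error $O(T^{-k_g/(d+2k_g)})$.

Sum over bins and take expectations. The terms $\varepsilon_s^2$ cancel, the terms linear in $\varepsilon_s$ have mean zero, and $\mathbb E\max_sy_s^2=O(\log T)$. By Lemma 1,
$$\mathbb E\sum_{s\in\mathcal U}(\hat g_s-g(x_s))^2=\widetilde O\big(t\rho^2+\sqrt T+T^{d/(d+2k_g)}\big).$$

Since $k_f\ge1$ and $\mu$ is bounded, revenue is uniformly Lipschitz in the price. The regret in a period $s\in\mathcal U$ is thus at most
$$C\big(T^{-1/4}+e(x_s)+E+|\hat g_s-g(x_s)|\big).$$
Summing and applying the Cauchy–Schwarz inequality gives $\widetilde O(R_{\rm sep}+t\rho)$. Q.E.D.

### C.2. Proof for Theorem 5

The hypotheses say that $a\le1\le b$. By Theorem 1(a), the probes cost
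$$\widetilde O(\delta_T^{-2-a})=\widetilde O\big(T^{(2+a)/(2+a+b)}\big)=\widetilde O(T^{3/4}).$$
Erroneous test decisions contribute $O(1)$ in expectation. If $\mu$ is separable, every rejection is erroneous, and Lemma 5 with $\rho=0$ gives the first claim.

In general the fallback costs at most $R^{\pi'}(T)$, because per-period regret is nonnegative. If $\rho\le\delta_T$, apply Lemma 5 with $t=T$.

If $\rho>\delta_T$, let $\delta'$ be the largest scheduled separation not exceeding $\rho$. Then $\rho\le C\delta'$ and $\delta'\ge c\,\delta_T$. Unless that test errs, the separable rule is not used after a deterministic time
$$t=\widetilde O\big(T^{3/4}+(\delta')^{-2-b}\big).$$
Hence $t\rho=\widetilde O(T^{3/4}+\delta_T^{-1-b})$, and $\delta_T^{-1-b}\le T\delta_T$. Lemma 5, applied at time $\min\{t,T\}$, completes the proof. Q.E.D.

### C.3. Proof for Theorem 6

Take $\mu_0\equiv1/2$ in Appendix A.5. Under either null noise law used there, every visit loses at least $(\overline p-\underline p)/4$ in expected revenue. The expected number of visits is therefore at most $4B/(\overline p-\underline p)$. The proofs of Theorem 2(a) and (b) apply with this value of $N$ and with $n=T$. Q.E.D.
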